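\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Kolmogorov--Smirnov Monitoring with Sequential Probing for Non-Stationary Bandits: The Exact Regret Under Hidden Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-armed bandits whose reward distributions are redrawn from a Markov kernel at Poisson instants of rate $\lambda$. For two Gaussian arms with Poisson changes, Ghatak, Mohanty and Rahman bounded the regret of a Kolmogorov--Smirnov (KS) based algorithm on an event of probability less than one. We determine the smallest unconditional regret per round that any policy can achieve. It equals $(\Gamma+o(1))\sqrt{\lambda}$ as $\lambda\to0$, where $\Gamma$ is the average value of an inspection problem that does not involve $\lambda$. The result holds for any number of arms and for general sub-Gaussian rewards. It needs neither a minimum gap between the arms nor a minimum size of the changes. The constant is positive exactly when the best arm can be overtaken while its own distribution stays the same. In two case studies we evaluate $\Gamma$ in closed form, for arms with two states and for two Gaussian arms with jumps of a fixed size.
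\end{abstract}

\noindent\textbf{\textit{Impact Statement}---}A change detector that watches the arm in use cannot see an unused arm improve. This paper gives the exact first-order price of that blind spot for a given environment. For two-state resources, such as servers that are either busy or idle, it also gives an explicit optimal rule for when to try an unused resource again.

\begin{IEEEkeywords}
Multi-armed bandits, change detection, Kolmogorov--Smirnov test, sequential probing, Wiener--Hopf factorization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{player} of a multi-armed bandit repeatedly selects an arm and sees the reward of that arm only. If the rewards are stationary, an arm that has proved inferior can be almost abandoned. If they change from time to time, the player faces two tasks. A change in the arm being played shows up in the rewards and only has to be detected. A change that leaves this arm intact is \emph{hidden}, and it can be found only by paying for pulls of arms believed to be inferior.

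Ghatak, Mohanty and Rahman \cite{GMR} consider two Gaussian arms with Poisson change instants of rate $\lambda$. The means differ by at least $\Delta_\mu$. At a change, the mean of an arm either stays put or jumps by an amount in $[\Delta_{\min},\Delta_{\max}]$. Their algorithm \texttt{TS-KS} restarts Thompson sampling when a Kolmogorov--Smirnov (KS) test on the leading arm rejects. Their main theorem states that, with a probability $p_{tot}<1$, the expected regret over $T$ rounds is $O(\lambda T\ln T_N)$ times a ratio of Gamma functions, where $T_N$ is the length of a learning phase. They conclude that the regret is sublinear. The statement leaves out the runs in which a change is missed, and it has no accompanying lower bound. Here we count all runs and find the optimal regret, including its leading constant.

{\bf Related Work:}
Garivier and Moulines \cite{GM} showed that hidden changes force regret of order $\sqrt T$. With $S$ changes, \texttt{Exp3.S} \cite{ACFS} and \texttt{AdSwitch} \cite{AGO} attain the worst-case order $\sqrt{KST}$ up to logarithmic factors. So do the detection-based methods of \cite{BKMS,HGBV,GHBV}, under separation conditions. For random changes, the entropy bound of Min and Russo \cite{MR} gives a regret per round of $O(\sqrt{K\lambda\ln(K/\lambda)})$. Forced exploration can be avoided if all arms change together \cite{MM,KFH}, an assumption that rules out hidden changes. For Markov environments, \cite{ORAM,ZXCG} compete with the best policy that knows the model, but do not evaluate that policy. Sharp small-$\lambda$ constants are known for filtering \cite{KZ}, where the observations are not controlled. To our knowledge, earlier work does not show that the optimal regret of a given switching bandit, divided by $\sqrt\lambda$, converges, nor does it identify the limit.

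Our limit problem descends from the checking problem of Barlow, Hunter and Proschan \cite{BHP}, in which inspections are error-free. It is also related to change detection with controlled sampling \cite{Assaf,Yakir,BV,DS}. The idea of sampling only while the posterior odds of a change exceed a threshold comes from that literature, in particular from the Brownian analysis of Assaf \cite{Assaf}. Our contributions are as follows.
\begin{itemize}
\item We prove that the optimal regret per round is $(\Gamma+o(1))\sqrt\lambda$ (Theorem~\ref{th:main}). The lower bound applies to every policy. The separation assumptions of \cite{GMR} are replaced by one logarithmic moment condition. For finitely many regimes the error is $O(\lambda^{2/3}\ln^2(1/\lambda))$.
\item We show that the optimum is attained in the long run without knowing $\lambda$ or the law of the changes (Proposition~\ref{pr:univ}).
\item We solve the limit problem when each arm has one possible hidden improvement (Theorem~\ref{th:closed}). We then apply the solution to the model of \cite{GMR}. There the sublinearity conclusion cannot hold unconditionally, for any algorithm.
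\end{itemize}

\section{The $K$-Armed Non-Stationary Bandit Setting}
A \emph{regime} is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of reward laws, $K\ge2$. Each law is $\sigma$-sub-Gaussian, has mean $\mu_a(\nu)\in[0,1]$, and has a density with respect to a fixed sigma-finite measure on $\mathbb R$. Under the total variation distance, the set $\Theta$ of regimes is a Polish space. We write $\|\cdot\|$ for the KS distance, that is, the largest difference between two distribution functions. For tuples we take the maximum over the arms. Integrating the difference of the distribution functions over $[-A,A]$, bounding the tails by Chebyshev's inequality and optimizing $A$ gives
\begin{equation}
|\mu_a(\nu)-\mu_a(\theta)|\le C\|\nu_a-\theta_a\|^{1/2}.\label{eq:mean}
\end{equation}
Here and below, $C$ denotes constants that depend only on $K$ and $\sigma$.

Let $\kappa$ be a Markov kernel on $\Theta$ with an invariant probability $\pi$. The initial regime has law $\pi$. Before each round an independent coin comes up heads with probability $\lambda$. In that case the regime $\nu$ is replaced by $\theta\sim\kappa(\nu,\cdot)$. This is the slotted form of the Poisson model. In round $t$ the player pulls an arm $A_t$ and sees only a reward drawn from its current law. The choice of $A_t$ is independent of the coin of round $t$. We may therefore attach the coins to pulls instead of rounds, and speak for example of the coin of the $j$th pull of an arm.

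Let $\Delta_a(\nu)=\max_{a'}\mu_{a'}(\nu)-\mu_a(\nu)$, and let $g(\nu)$ be the difference between the two largest means. Our only further assumption is
\begin{equation}
\int\ln\frac1{g(\nu)}\,\pi(d\nu)<\infty.\label{eq:moment}
\end{equation}
It holds whenever $\pi(g\le x)=O(x^\alpha)$ for some $\alpha>0$, for instance for independent uniform means. It makes the best arm $b=b(\nu)$ almost surely unique. A change from $\nu$ to $\theta$ is \emph{hidden} if $\theta_b=\nu_b$. The \emph{hazard} of $\nu$ weighs each hidden change by the loss per round from overlooking it:
\[
h_\nu(d\theta)=\Delta_b(\theta)\,\ind\{\theta_b=\nu_b\}\,\kappa(\nu,d\theta).
\]

{\bf Regret:}
With $\nu(t)$ the regime of round $t$, define
\[
\mathcal R(T)=\sum_{t=1}^T\Delta_{A_t}(\nu(t)),\qquad \rho=\limsup_{T\to\infty}\frac{\E[\mathcal R(T)]}{T}.
\]
Let $\rho^*(\lambda)$ be the infimum of $\rho$ over all policies, including those that know $\kappa$, $\pi$ and $\lambda$. Throughout, $\eps=\sqrt\lambda$ and $H=\ln(1/\lambda)$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with the model fixed.

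We use two standard results. First, the empirical distribution function (ECDF) of $N$ i.i.d.\ samples is at KS distance more than $\delta$ from their law with probability at most $2e^{-2N\delta^2}$ \cite{Massart}. Second, for rewards in $[0,1]$ and horizon $n$, \texttt{Exp3.S} can be tuned without knowing $S$ to have expected regret $O((S+1)\sqrt{Kn\ln(Kn)})$ against every arm sequence with $S$ switches \cite[Sec.~8]{ACFS}. We run it on rewards clipped at $\pm(1+3\sigma\sqrt H)$, which moves the means by $O(\lambda^2)$. Over $n\le3/\lambda$ rounds containing $S$ changes, its expected regret is then
\begin{equation}
O\big((S+1)H\sqrt n\,\big).\label{eq:exp3}
\end{equation}

\section{KS Test Based Probing Framework}
Suppose that the player knows the regime $\nu$ and watches for hidden changes. Let a clock advance by $\eps$ with every pull of the best arm $b$, and call a pull of any other arm a \emph{probe}. On this clock, changes arrive at rate $\lambda/\eps$, and an overlooked change costs $\Delta_b(\theta)/\eps$ per unit time. The product does not depend on $\lambda$. This suggests the following problem.

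{\bf The Inspection Problem:}
A \emph{schedule} $\cS$ chooses probe times $0\le t_1\le t_2\le\dots\le\infty$ and arms $a_k\ne b$. The pair $(t_k,a_k)$ may depend on the earlier outcomes $Y_1,\dots,Y_{k-1}$ and on independent randomness. Under $\Pp_\nu$, the outcome $Y_k$ is drawn from $\nu_{a_k}$. Under $\Pp_{u,\theta}$, it is drawn from $\nu_{a_k}$ if $t_k\le u$ and from $\theta_{a_k}$ otherwise. Probes take no time. A schedule responds to a change by probing without end, so that the clock \emph{stalls} at $t_\infty=\lim_k t_k$.

\begin{definition}\label{def:J}
For an integer $s\ge1$ and $n\in\{1,2,\dots,\infty\}$, the cost of a schedule is
\[
J_{s,n}=\E_\nu\sum_{k\le n}\Delta_{a_k}(\nu)\ind\{t_k<s\}
+\int h_\nu(d\theta)\int_0^s\E_{u,\theta}\big((t_n\wedge s)-u\big)^+du .
\]
Let $V_s(\nu)=\inf_{\cS}J_{s,\infty}$ and $W_s(\nu)=\inf_{\cS}J_{s,s^2}$, and set
\[
\gamma(\nu)=\lim_{s\to\infty}\frac{V_s(\nu)}{s},\qquad \Gamma=\int\gamma(\nu)\,\pi(d\nu).
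\]
\end{definition}
Lemmas~\ref{lem:limit} and~\ref{lem:select} show that these quantities are well defined. The auxiliary value $W_s$ involves at most $s^2$ probes, because it stops charging for delay once they are used up.

{\bf Audits:}
An \emph{audit} of level $m\ge1$ takes the arms $a\neq b$ in turn. It probes arm $a$ until the sum of $Y-\beta_a$ over these probes falls below $-m$. The thresholds are any numbers with
\begin{equation}
\mu_a(\nu)+\tfrac14\Delta_a(\nu)\le\beta_a\le\mu_a(\nu)+\tfrac12\Delta_a(\nu).\label{eq:beta}
\end{equation}
The \emph{audited repetition} of $\cS$ divides the clock into windows of length $s$. In each window it runs a fresh copy of $\cS$, making the probes with $k\le s^2$ and $t_k<s$. It then audits at time $\zeta=t_{s^2}\wedge s$ and at every integer time in $(\zeta,s]$, with times measured from the start of the window. Consecutive audits are thus at most $s$ apart.

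{\bf Active Change-point Detection:}
Algorithm~\ref{alg} works in periods of $T_0=\lceil\lambda^{-2/3}\rceil$ rounds. It looks for hidden changes with an audited repetition. For the other changes it applies a two-sample KS test to the leading arm, as in \cite{GMR}. An \emph{alarm} is raised in either of two cases:
\begin{itemize}
\item an audit has probed one arm $N$ times and has not finished with it;
\item the ECDF of the last $N$ routine pulls is at KS distance more than $2\delta$ from $\hat F_b$.
\end{itemize}

\begin{algorithm}[ht]
\caption{\texttt{KS-Probe} (one period of $T_0$ rounds)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $N,\delta,g_0,s,m$, a compact set $\Theta_0$, and schedules $\cS(\nu)$ for $\nu\in\Theta_0$.
\State Pull each arm $N$ times. Record the empirical means $\hat\mu_a$ and the ECDFs $\hat F_a$. \Comment{Initial sample}
\State Set $b=\arg\max_a\hat\mu_a$ and $\beta_a=\frac58\hat\mu_a+\frac38\hat\mu_b$.
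\If{the two largest $\hat\mu_a$ differ by less than $g_0$}
\State Run \texttt{Exp3.S} for the rest of this period and the next $\lceil1/(\lambda T_0)\rceil$ periods, then return. \Comment{Fallback}
\ElsIf{some $\hat\nu\in\Theta_0$ with best arm $b$ has $\|\hat\nu-\hat F\|\le\delta$}
\State Use the audited repetition of $\cS(\hat\nu)$ with window $s$ and level $m$.
\Else
\State Use the audited repetition of the empty schedule with window $1$ and level $1$.
\EndIf
\State Start the clock at a uniform point $U$ of $[0,\eps)$.
\While{the period lasts and there is no alarm}
\State If the time of the next probe is at most the clock reading, make that probe.
\State Otherwise pull $b$ and advance the clock by $\eps$. \Comment{Routine pull}
\EndWhile
\State Run \texttt{Exp3.S} for the rest of the period.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Bounds}
We first study the inspection problem. We then compare it with the bandit problem in both directions. For an audited repetition, let $D(u,\theta)=\E_{u,\theta}(t_\infty-u)$ be the expected time from a change to the stall. This function has period $s$ in $u$. The \emph{cost per window} is
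\[
\cC=\E_\nu[\text{sum of the gaps of the probes of one window}]+\int h_\nu(d\theta)\int_0^sD(u,\theta)\,du ,
\]
where the probes of the audits are included.

\begin{lemma}\label{lem:audit}
Let $g=g(\nu)>0$, $p=\Pp_\nu(\zeta<s)$ and $q=e^{-mg/(2\sigma^2)}$. If $\Delta_b(\theta)>0$ and $\mu_b(\theta)\ge\mu_b(\nu)-g/4$, then for $0\le u<s$,
\begin{equation}
\Delta_b(\theta)D(u,\theta)\le\Delta_b(\theta)\,\E_{u,\theta}(\zeta-u)^++p+\sigma^2sq.\label{eq:delay}
\end{equation}
Moreover,
\begin{equation}
\cC\le J_{s,s^2}+C(1+ps)\big(m+\ln(1/g)\big)+Cs^2q.\label{eq:window}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\ell=\Delta_b(\theta)$, and let $a$ be a best arm of $\theta$. By \eqref{eq:beta}, $\mu_a(\theta)-\beta_a\ge\ell+g/4$. A $\sigma$-sub-Gaussian walk with drift $x>0$ ever falls below $-m$ with probability at most $e^{-2mx/\sigma^2}$, by the maximal inequality for its exponential supermartingale. So each audit after time $u$ finishes with conditional probability at most $qe^{-2m\ell/\sigma^2}$. The expected number of such audits that finish is at most
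\[
\frac{q}{e^{2m\ell/\sigma^2}-1}\le\frac{q\sigma^2}{2\ell},
\]
and each postpones the stall by at most $s$. If $\zeta>u$, the first audit after $u$ is at $\zeta$. Otherwise it comes within one unit of time, and $\Pp_{u,\theta}(\zeta\le u)=\Pp_\nu(\zeta\le u)\le p$. This proves \eqref{eq:delay}.

Under $\Pp_\nu$, let $n_a$ be the number of probes of arm $a$ in one audit, and write $\Delta_a=\Delta_a(\nu)$. The sub-Gaussian tail bound gives
\begin{equation}
\Pp_\nu(n_a>k)\le e^{-k\Delta_a^2/(128\sigma^2)}\qquad\text{for }k\ge8m/\Delta_a.\label{eq:tail}
\end{equation}
Hence $\E n_a\le Cm/g^2$. By Wald's identity and Jensen's inequality,
\[
\tfrac14\Delta_a\E n_a\le m+\E|Y_{n_a}-\beta_a|\le m+\ln\E\sum_{i\le n_a}e^{|Y_i-\beta_a|}\le m+\ln(C\,\E n_a).
\]
An audit therefore costs at most $C(m+\ln(1/g))$ in expectation. A window has at most $1+ps$ audits in expectation. Integrating \eqref{eq:delay} over $u$, and over the hidden changes with respect to $\kappa(\nu,\cdot)$, gives \eqref{eq:window}.
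\end{IEEEproof}

\begin{lemma}\label{lem:limit}
Let $g(\nu)>0$. The limit $\gamma=\gamma(\nu)$ exists and $W_s\le V_s\le\gamma s$. Furthermore:
\begin{enumerate}
\item[(a)] The audited repetition of the empty schedule with $s=m=1$ satisfies $\gamma\le\cC\le C\ln(e/g(\nu))$.
\item[(b)] Let $g(\nu)\ge g_1>0$, $s\ge2$ and $m=1+4\sigma^2(\ln s)/g_1$. If $\cS$ has $J_{s,s^2}\le W_s+1$, its audited repetition satisfies
\[
\gamma s\le\cC\le W_s+C_1\ln s\le\gamma s+C_1\ln s,
\]
where $C_1$ depends only on $K$, $\sigma$ and $g_1$.
\item[(c)] $\gamma>0$ if and only if $h_\nu\ne0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a schedule with $J_{s+s',\infty}<\infty$. Under $\Pp_\nu$ it makes finitely many probes before time $s$. If their outcomes are treated as internal randomness, its behavior from time $s$ on is again a schedule. Split the probe cost and the integral over $u$ at $s$, and discard the delay after time $s$ for $u<s$. This gives $V_{s+s'}\ge V_s+V_{s'}$. By Fekete's lemma, $V_s/s$ converges to its supremum. Also $J_{s,s^2}\le J_{s,\infty}$, so $W_s\le V_s$.

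An audited repetition is itself a schedule. Thus $V_{Ms}\le M\cC$ for every integer $M$, and $\gamma s\le\cC$. For (a), apply \eqref{eq:window} with $p=0$ and $J_{1,1}\le1/2$. For (b), note that making $s^2$ probes costs at least $g_1s^2$. Hence $ps\le(\gamma s+1)/(g_1s)$, which is bounded by (a). Since $q\le s^{-2}$, the claim follows from \eqref{eq:window}.

For (c), the event $t_1<s$ does not depend on any outcome. On it the probes cost at least $g(\nu)$, and off it the delay is $s-u$. So $V_s\ge\min\{g(\nu),h_\nu(\Theta)s^2/2\}$, which is positive if $h_\nu\ne0$. If $h_\nu=0$, the empty schedule has zero cost.
\end{IEEEproof}

The player can only estimate $\nu$. The next lemma reduces the choice of a schedule to a countable one.

\begin{lemma}\label{lem:select}
The functions $W_s$ and $\gamma$ are Borel on $\{g>0\}$, and $\Gamma<\infty$. For each $s$ there is a Borel map $\nu\mapsto\cS(\nu)$, with countably many values, whose schedules satisfy $J_{s,s^2}\le W_s(\nu)+1$.
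\end{lemma}
\begin{IEEEproof}
Fix $b$ and a schedule. The law of its first $s^2$ outcomes under $\Pp_{u,\theta}$ is Lipschitz in $(\nu,\theta)$ for total variation, uniformly in $u$. Hence $J_{s,s^2}$ is a continuous function of the pair $(\nu,h)$, where $h$ ranges over the finite measures on $\Theta$ with the weak topology. The space of such pairs is second countable. So the infimum over all schedules equals the infimum over one countable list. The map $\nu\mapsto h_\nu$ is Borel, and therefore so is $W_s$. Let $\cS(\nu)$ be the first suitable schedule in the list. By Lemma~\ref{lem:limit}(b), $\gamma=\lim_sW_s/s$ is Borel. Finally, $\Gamma<\infty$ by Lemma~\ref{lem:limit}(a) and \eqref{eq:moment}.
\end{IEEEproof}

We now show that every bandit policy induces a schedule.

\begin{lemma}\label{lem:lower}
Let $n=\lceil s/\eps\rceil+s^2$. In any $n$ consecutive rounds, every policy has expected regret at least $(1-\lambda)^n\int W_s\,d\pi$.
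\end{lemma}
\begin{IEEEproof}
Condition on the past and on the regime $\nu$ just before these rounds. This regime has law $\pi$. Follow the policy until it has made $\lceil s/\eps\rceil$ pulls of $b=b(\nu)$ or $s^2$ probes, which takes at most $n$ rounds. Give a probe the time $i\eps$ if $i$ pulls of $b$ precede it, and set the remaining probe times to $\infty$. The rewards of $b$ have the same law under $\nu$ and after a hidden change. Treating them as internal randomness, we obtain a schedule.

Attach a coin to each of the $\lceil s/\eps\rceil$ possible pulls of $b$ and to each of the $s^2$ possible probes. With probability $(1-\lambda)^n$, no coin is heads. The expected regret is then at least the first term of $J_{s,s^2}$.

With probability $\lambda(1-\lambda)^{n-1}$, only the coin of the $j$th pull of $b$ is heads. Suppose that it produces a hidden change to $\theta$. The probes then have law $\Pp_{u,\theta}$ for every $u\in[(j-1)\eps,j\eps)$. At least $((t_{s^2}\wedge s)-u)^+/\eps$ pulls of $b$ are made under $\theta$, and each costs $\Delta_b(\theta)$. Average over $u$ in this interval, integrate over $\theta$ and sum over $j$. Since $\lambda/\eps^2=1$, these events contribute at least $(1-\lambda)^n$ times the second term of $J_{s,s^2}$. All the events considered are disjoint, so their contributions add.
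\end{IEEEproof}

Conversely, \texttt{KS-Probe} turns good schedules into a good policy.

\begin{lemma}\label{lem:upper}
(a) For each $\eta>0$, the parameters of \texttt{KS-Probe} can be chosen so that $\rho\le(\Gamma+\eta+o(1))\eps$.
(b) If $\pi$ has finite support, they can be chosen so that $\rho\le\Gamma\eps+O(\lambda^{2/3}H^2)$.
\end{lemma}
\begin{IEEEproof}
\emph{Parameters.} Take $\cS(\cdot)$ from Lemma~\ref{lem:select} and $m$ from Lemma~\ref{lem:limit}(b). For (a), choose $g_1$ small and then $s$ large. By Lusin's theorem and \eqref{eq:moment}, there is then a compact $\Theta_0\subset\{g\ge g_1\}$ on which $\cS(\cdot)$ is locally constant, and for which
\begin{equation}
C\int_{\Theta\setminus\Theta_0}\ln(e/g)\,d\pi+C_1\frac{\ln s}{s}\le\eta,\label{eq:choice}
\end{equation}
with the constants of Lemma~\ref{lem:limit}. These choices do not depend on $\lambda$. Put $(N,\delta,g_0)=(\lceil\lambda^{-1/8}\rceil,\lambda^{1/20},\lambda^{1/50})$.

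For (b), let $\Theta_0$ be the support of $\pi$ and let $g_1=\min_{\Theta_0}g$. Put $s=\lceil T_0\eps\rceil$ and $(N,\delta,g_0)=(\lceil H^2\rceil,H^{-1/4},H^{-1/10})$. In both cases, for small $\lambda$,
\begin{equation}
N\delta^2\ge H^{3/2},\qquad \delta=o(g_0^2),\qquad m=o(Ng_0),\qquad s+N=O(\lambda^{-1/6}).\label{eq:par}
\end{equation}

\emph{Estimation errors.} By \eqref{eq:par}, the mean and the ECDF of $N$ i.i.d.\ rewards are within $\delta$ of the truth, except with probability $O(\lambda^{10})$. By \eqref{eq:tail} and \eqref{eq:par}, the same bound applies to an alarm raised by a given audit before any change, provided that \eqref{eq:beta} holds and $g\ge g_0/2$. A period involves $O(T_0)$ such events. Their effect on the expected regret is $o(1)$ per period, and we disregard them.

\emph{Fallback runs.} By \eqref{eq:exp3}, each fallback run has expected regret $O(H/\eps)$ given the past. At most one run starts in any $\lceil1/(\lambda T_0)\rceil$ consecutive periods. For one to start, either a regime with $g\le2g_0$ occurs in these periods, or a change falls in the first $KN$ rounds of one of them. The probabilities are at most $3\pi(g\le2g_0)$ and $O(N/T_0)$. So fallback runs add
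\[
O(H\eps)\big(\pi(g\le2g_0)+N/T_0\big)
\]
to $\rho$. In case (a) this is $o(\eps)$, because \eqref{eq:moment} implies $\pi(g\le x)\ln(1/x)\to0$ as $x\to0$. In case (b) it is $o(\lambda)$.

\emph{Rare changes.} We next bound the regret of a period outside fallback runs, given the past and the regime $\nu$ at its start. Let $s'\in\{1,s\}$ be the window length in use. The clock meets at most $M=\lceil T_0\eps/s'\rceil$ windows. The initial pulls and the probes together number at most
\[
Q=KN+(T_0\eps+s)(s+2KN)=O(\lambda^{-1/3}).
\]
A change at one of these pulls has probability at most $\lambda Q$. Two or more changes in the period have probability at most $(\lambda T_0)^2$. Charging $T_0$ for either event adds $O(1)$.

Otherwise the initial sample comes from $\nu$, and we condition on it. If there is no fallback, then $b=b(\nu)$, $g(\nu)\ge g_0/2$, and \eqref{eq:beta} holds. No alarm precedes the first change. Two cases remain.

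\emph{No change.} The expected regret is at most $KN$ plus $M$ times the first term of $\cC$.

\emph{One change, at the $j$th routine pull.} For each $j\le T_0$ this has probability at most $\lambda$. By \eqref{eq:exp3}, the initial pulls, the probes and the rounds after the alarm contribute $\lambda T_0\cdot O(Q+H\sqrt{T_0})=O(H)$ over all $j$. It remains to count the routine pulls made under the new regime $\theta$. They are free if $\Delta_b(\theta)=0$. If $\|\theta_b-\nu_b\|>4\delta$, the KS test raises an alarm within $N$ of them, which contributes at most $\lambda T_0N=O(1)$.

Suppose instead that $\Delta_b(\theta)>0$ and $\|\theta_b-\nu_b\|\le4\delta$. By \eqref{eq:mean} and \eqref{eq:par}, the bound \eqref{eq:delay} applies. At the change the clock reads $u=U+(j-1)\eps$, and the probes follow $\Pp_{u,\theta}$. Routine pulls occur only while the clock reads less than $t_\infty$. So the expected number made under $\theta$ is at most $D(u,\theta)/\eps+1$. Since $U$ is uniform and $\lambda=\eps^2$,
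\[
\lambda\sum_{j\le T_0}\E\Big[\frac{D(U+(j-1)\eps,\theta)}{\eps}+1\Big]\le M\int_0^{s'}D(u,\theta)\,du+\lambda T_0 .
\]
The hidden changes therefore contribute at most $M$ times the second term of $\cC$, plus $O(1)$. For the others, \eqref{eq:delay} gives $\Delta_b(\theta)D(u,\theta)\le Cs'$. Altogether, the expected regret of the period is at most
\begin{equation}
Ms'\Big(\frac{\cC}{s'}+Cs\,\chi(\nu)\Big)+O(N+H),\qquad
\chi(\nu)=\kappa\big(\nu,\{\theta:0<\|\theta_b-\nu_b\|\le4\delta\}\big).\label{eq:period}
\end{equation}

\emph{Averaging.} The regime at the start of each period has law $\pi$. Our bound is nonnegative, so it may also be charged to the periods that a fallback run occupies. There are three kinds of regime.
\begin{itemize}
\item Let $\nu\in\Theta_0$. The algorithm finds some $\hat\nu$ within KS distance $2\delta$ of $\nu$. On the compact set $\Theta_0$, the KS and total variation topologies agree. Hence $\cS(\hat\nu)=\cS(\nu)$ for small $\lambda$, uniformly in $\nu$. By Lemma~\ref{lem:limit}(b), $\cC/s'\le\gamma(\nu)+C_1(\ln s)/s$.
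\item If $\nu$ is at KS distance more than $2\delta$ from $\Theta_0$, the empty schedule is used. By Lemma~\ref{lem:limit}(a), $\cC/s'\le C\ln(e/g(\nu))$.
\item In case (a), the remaining regimes have $\pi$-measure $o(1)$. They have $g\ge g_1/2$ by \eqref{eq:mean}, so $\cC$ is bounded on them by \eqref{eq:window}.
\end{itemize}
In case (a), $\int\chi\,d\pi\to0$, $Ms'=(1+o(1))T_0\eps$ and $N+H=o(T_0\eps)$. Dividing \eqref{eq:period} by $T_0$ and using \eqref{eq:choice} proves (a). In case (b) only the first kind occurs, $\chi=0$ for small $\lambda$, and $Ms'=s\le T_0\eps+1$. A period then costs at most $\Gamma T_0\eps+O(H^2)$, which proves (b).
\end{IEEEproof}

Combining the two comparisons gives the main result.

\begin{theorem}\label{th:main}
For every $K$-armed model satisfying \eqref{eq:moment}, the optimal regret per round satisfies
\[
\lim_{\lambda\to0}\frac{\rho^*(\lambda)}{\sqrt\lambda}=\Gamma<\infty .
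\]
The constant $\Gamma$ is positive if and only if, with positive probability, a change is hidden and makes the best arm suboptimal. If $\pi$ has finite support, then
\[
\rho^*(\lambda)=\Gamma\sqrt\lambda+O\big(\lambda^{2/3}\ln^2(1/\lambda)\big).
\]
\end{theorem}
\begin{IEEEproof}
The upper bounds are Lemma~\ref{lem:upper}. Applying Lemma~\ref{lem:lower} to consecutive blocks of rounds gives
\[
\rho^*(\lambda)\ge\eps\,\big(1-O(s\eps)\big)\int\frac{W_s}{s}\,d\pi ,
\]
with an absolute implied constant. Let $\lambda\to0$ and then $s\to\infty$. By Lemma~\ref{lem:limit}(b) and Fatou's lemma, $\liminf_{\lambda\to0}\rho^*(\lambda)/\eps\ge\Gamma$. For finite support, take $s=\lceil\lambda^{-1/6}\rceil$ and use $W_s\ge\gamma s-C_1\ln s$. The criterion for positivity is Lemma~\ref{lem:limit}(c).
\end{IEEEproof}

We add two complements, both proved by standard devices. The first treats $\Gamma=0$ under separation conditions like those of \cite{GMR}. It uses detection and restart, as in \cite{GMR,MM}.

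\begin{proposition}\label{pr:zero}
Suppose that $\Gamma=0$ and that $g\ge g_1>0$ almost surely. Suppose also that every change which is not hidden moves the law of the best arm by at least $d>0$ in KS distance. Then $\rho^*(\lambda)=O(\lambda\ln(1/\lambda))$.
\end{proposition}
\begin{IEEEproof}
Choose $N=O(H)$ so that $N$ i.i.d.\ rewards give the mean within $g_1/3$ and the distribution function within $d/5$, except with probability $\lambda^3$. Pull each arm $N$ times, and then play the empirical best. Restart when the ECDF of its last $N$ subsequent rewards is at distance more than $d/2$ from its initial ECDF. Also restart at the beginning of every block of $\lceil1/\lambda\rceil$ rounds.

Except with probability $O(\lambda H)$, the changes in a block are more than $(2K+2)N$ rounds from each other and from its beginning, and all estimates from i.i.d.\ samples are accurate. Hidden changes keep the leading arm optimal, because $\Gamma=0$. Every other change causes one restart within $N$ rounds and costs $O(H)$. The exceptional event costs $O(\lambda H)\cdot\lceil1/\lambda\rceil$ in expectation. So a block costs $O(H)$.
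\end{IEEEproof}

The second complement removes all knowledge of the model. It uses the bandit-over-bandit device of \cite{CSZ}, and it gives no rate of convergence in $T$.

\begin{proposition}\label{pr:univ}
There is a single policy, depending only on $K$, that has $\rho=\rho^*(\lambda)$ for every model and every $\lambda$.
\end{proposition}
\begin{IEEEproof}
List the countably many deterministic finite-horizon policies that see the rewards through a finite partition of $\mathbb R$ with rational endpoints. Given a model and $\eta>0$, some policy has $\E[\mathcal R(n)]/n\le\rho^*+\eta$ for some $n$. Fix its internal randomness at a favorable value, and approximate its $n$ decision rules in probability. This yields a listed policy with $\E[\mathcal R(n)]/n\le\rho^*+2\eta$. By stationarity, the same bound holds from any fixed starting round.

Stage $k=2,3,\dots$ consists of $k^2$ blocks of $k$ rounds. For each block, \texttt{Exp3} picks one of the first $k$ listed policies, which is run repeatedly within the block. Its payoff is the average of the rewards clipped at $\pm\ln k$. With $k$ options, $k^2$ steps and payoffs in a unit interval, \texttt{Exp3} has expected regret $O(\sqrt{k^3\ln k})$ \cite{ACFS}. After rescaling, this is $o(1)$ per block as $k\to\infty$. Clipping and unfinished repetitions also cost $o(1)$ per round. Hence $\rho\le\rho^*+2\eta$.
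\end{IEEEproof}

\begin{table}[ht]
\caption{Main Notation}
\centering
\begin{tabular}{ll}\toprule
Symbol & Meaning\\\midrule
$\lambda,\ \kappa,\ \pi$ & Change probability, kernel and stationary law\\
$b,\ \Delta_a,\ g$ & Best arm, gap of arm $a$ and gap of the second-best arm\\
$h_\nu$ & Measure of hidden changes, weighted by their loss\\
$V_s,\ W_s$ & Optimal inspection costs over horizon $s$\\
$\gamma(\nu),\ \Gamma$ & Inspection cost per unit time and its average under $\pi$\\
$\rho^*(\lambda)$ & Optimal long-run regret per round\\\bottomrule
\end{tabular}
\end{table}

\section{Case Study 1: Arms with Two States}
Consider $K$ servers, each of which is either busy or idle, with a higher mean reward when idle. The $2K$ means are distinct, and a change flips at most one server. In a regime $\nu$, the harmful hidden changes are those in which a busy server $a\ne b$ becomes idle and overtakes $b$. The hazard therefore has the form
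\begin{equation}
h_\nu=\sum_{a\in\mathcal A}w_a\,\delta_{\theta^a},\qquad w_a>0,\label{eq:atoms}
\end{equation}
where $b\notin\mathcal A$ and $\theta^a$ differs from $\nu$ exactly in arm $a$. The weight $w_a$ is the probability of that flip times the margin by which $a$ overtakes $b$.

For distinct laws $P$ and $P'$, let $L$ be the density with respect to $P$ of the absolutely continuous part of $P'$. Let $\Lambda_n=L(Y_1)\cdots L(Y_n)$, with $Y_i$ i.i.d.\ from $P$, and define
\[
\Xi(P,P')=\exp\Big(\sum_{n\ge1}\frac1n\,\E\big[1-\big((1-\Lambda_n)^+\big)^2\big]\Big).
\]
The series converges, since the bracket is at most $2\sqrt{\Lambda_n}$ and $\E\sqrt{\Lambda_1}<1$.

We recall three classical identities for the random walk $\ln\Lambda_n$ \cite[Chs.~XII and XVIII]{Feller}. Let $\tau$ be the first $n\ge1$ with $\Lambda_n\le1$, and let $\tau^+$ be the first with $\Lambda_n>1$. Put $R=\Lambda_\tau$ and $r_j=1-\E R^j$. Then
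\begin{equation}
\E\tau=\frac1{\Pp(\tau^+=\infty)}=\exp\sum_{n\ge1}\frac{\Pp(\Lambda_n>1)}n,\qquad
r_j=\exp\Big(-\sum_{n\ge1}\frac{\E[\Lambda_n^j;\Lambda_n\le1]}n\Big).\label{eq:spitzer}
\end{equation}
The third is the Wiener--Hopf factorization
\begin{equation}
I-\mathsf L=(I-\mathsf A)(I-\mathsf D),\label{eq:WH}
\end{equation}
where $\mathsf Lf(x)=\E f(x\Lambda_1)$, $\mathsf Af(x)=\E[f(x\Lambda_{\tau^+});\tau^+<\infty]$ and $\mathsf Df(x)=\E f(xR)$. We apply it to functions with $f(0)=0$. If $L$ can vanish, these are the versions of the identities with generating variable $\Pp(\Lambda_1>0)$. From \eqref{eq:spitzer}, $\Xi=r_2\,\E\tau/r_1^2$.

\begin{theorem}\label{th:closed}
If the hazard has the form \eqref{eq:atoms}, with any positive weights, then
\[
\gamma(\nu)=\sum_{a\in\mathcal A}\gamma_a,\qquad \gamma_a=\sqrt{2\,\Delta_a(\nu)\,w_a\,\Xi(\nu_a,\theta^a_a)} .
\]
An optimal schedule treats the arms separately. With $r_1,r_2$ computed for the pair $(\nu_a,\theta_a^a)$, put $x_a=\gamma_ar_1/(w_ar_2)$. After an initial pause of length $x_a$, the schedule probes arm $a$ until the likelihood ratio $R$ of the current burst of probes is at most one. It then pauses for a time $x_a(1-R)$ and starts a new burst. An outcome in the singular part of $\theta_a^a$ makes it probe without end.
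\end{theorem}
\begin{IEEEproof}
Take any schedule with $J_{s,\infty}<\infty$. For $a\in\mathcal A$, consider the Shiryaev--Roberts statistic
\[
X_t=\int_0^t\ \prod_{k:\,a_k=a,\ u<t_k\le t}L(Y_k)\,du .
\]
It grows at unit speed and is multiplied by $L(Y_k)$ at each probe of $a$. Split the event $t_\infty>t$ according to the number of probes made by time $t$, and change measure on each part. This shows that $\Pp_{u,\theta^a}(t_\infty>t)$ is at least the $\Pp_\nu$-expectation of the product above. Integrating over $u<t<s$ gives
\begin{equation}
J_{s,\infty}\ge\sum_{a\in\mathcal A}\E_\nu\Big[\Delta_a(\nu)\,\#\{k:a_k=a,\ t_k<s\}+w_a\int_0^sX_t\,dt\Big].\label{eq:SR}
\end{equation}
Equality holds for the schedule in the statement. Fix $a$, and write $c=\Delta_a(\nu)$ and $w=w_a$.

\emph{Upper bound.} Under the stated schedule, each burst starts at $X=x_a$ and ends at $X=x_aR$. A burst and the following pause last $x_ar_1$ on average. Their mean cost is $c\,\E\tau+wx_a^2r_2/2$. By the definitions of $\gamma_a$ and $x_a$,
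\begin{equation}
c\,\E\tau=\frac{\gamma_a^2r_1^2}{2wr_2}=\frac{wx_a^2r_2}2=\frac{\gamma_ax_ar_1}2.\label{eq:balance}
\end{equation}
The renewal-reward theorem gives the cost rate $\gamma_a$.

\emph{Lower bound.} We build a potential from the ladder variables, in the manner of Wiener--Hopf solutions of stopping problems \cite{NS}. Let $\Pi_n$ be a product of $n$ independent copies of $R$, with $\Pi_0=1$. Put
\[
\psi(x)=\int_0^x(\gamma_ar_1-wr_2y)^+dy,\qquad f(x)=\sum_{n\ge0}\E\,\psi(x\Pi_n).
\]
Both functions are concave and nondecreasing, and they vanish at $0$. By \eqref{eq:balance}, $\psi(x)\le\min\{c\,\E\tau,\gamma_ar_1x\}$. Since $\E\Pi_n=(1-r_1)^n$, we get $f(x)\le\gamma_ax$, and $f(x)=O(\ln x)$ as $x\to\infty$.

Differentiating term by term and using $\sum_n\E\Pi_n^j=1/r_j$ gives
\begin{equation}
f'(x)\ge\sum_{n\ge0}\E\big[\Pi_n(\gamma_ar_1-wr_2x\Pi_n)\big]=\gamma_a-wx.\label{eq:wait}
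\end{equation}
Next, $(I-\mathsf D)f=\psi$. Also $\mathsf A\psi\ge\Pp(\tau^+<\infty)\psi$, because $\psi$ is nondecreasing. All terms of \eqref{eq:WH} are finite for $f$, since $\E\Lambda_1\le1$ and $\E[\Lambda_{\tau^+};\tau^+<\infty]\le1$. Hence, by \eqref{eq:spitzer},
\begin{equation}
f-\mathsf Lf=(I-\mathsf A)\psi\le\Pp(\tau^+=\infty)\,\psi\le c.\label{eq:probe}
\end{equation}
Now consider, under $\Pp_\nu$, the process
\[
f(X_t)+c\,\#\{\text{probes of $a$ so far}\}+w\int_0^tX_v\,dv-\gamma_at .
\]
It starts at $0$. By \eqref{eq:wait} it does not decrease between probes. By \eqref{eq:probe} it does not decrease in conditional mean at a probe. Stop it after the $k$th probe or on reaching time $s$, whichever comes first. The stopped value of $X$ has mean at most $s$, so by concavity that of $f(X)$ has mean at most $f(s)$. Letting $k\to\infty$, we find that the term of arm $a$ in \eqref{eq:SR} is at least $\gamma_as-f(s)$. Sum over $a$, divide by $s$ and let $s\to\infty$.
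\end{IEEEproof}

If one probe reveals the state of the arm, then $\Xi=1$ and we recover the classical square-root law for error-free inspections \cite{BHP}. Noise multiplies the cost of watching an arm by exactly $\sqrt\Xi$.

\section{Case Study 2: Two Gaussian Arms}
We return to the model of \cite{GMR}, with the means rescaled to $[0,1]$. We let the jumps follow any Markov kernel under which each mean stays put or moves by an amount in $[\Delta_{\min},\Delta_{\max}]$. For Gaussian laws of variance $\sigma^2$ whose means differ by $z\sigma$, the variable $\ln\Lambda_n$ has law $\mathcal N(-nz^2/2,nz^2)$. With $\bar\Phi$ the standard normal tail, this gives
\[
\Xi(z)=\exp\Big(\sum_{n\ge1}\frac1n\Big[3\bar\Phi\big(\tfrac12z\sqrt n\big)-e^{nz^2}\bar\Phi\big(\tfrac32z\sqrt n\big)\Big]\Big).
\]

\begin{corollary}
Let $z_\theta\sigma$ be the jump of the inferior arm in a hidden change to $\theta$. Then
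\[
2g(\nu)\int\Xi(z_\theta)\,h_\nu(d\theta)\ \le\ \gamma(\nu)^2\ \le\ 2g(\nu)\,\Xi(\Delta_{\min}/\sigma)\,h_\nu(\Theta).
\]
The two sides coincide if $\Delta_{\min}=\Delta_{\max}$.
\end{corollary}
\begin{IEEEproof}
Assume $h_\nu\ne0$, and let $A=\int\Xi(z_\theta)h_\nu(d\theta)$. Then $h_\nu$ is the average of the hazards $(A/\Xi(z_\theta))\delta_\theta$ under the probability $\Xi(z_\theta)h_\nu(d\theta)/A$. By Theorem~\ref{th:closed}, each of these has value $\sqrt{2g(\nu)A}$. The cost of a schedule is affine in the hazard, so Fatou's lemma gives the left inequality.

For the right inequality, use the schedule of Theorem~\ref{th:closed} for an upward jump $\Delta_{\min}$ with weight $h_\nu(\Theta)$. Number the probes after a change, and put $\xi_k=\ln L(Y_k)$, $B_0=0$ and $B_k=(B_{k-1}+\xi_k)^+$. The pause after probe $k$ is $x_a(1-e^{B_{k-1}+\xi_k})^+$. This is nonincreasing in every outcome. Coupling the outcomes by a shift shows that a larger jump can only bring the stall forward.
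\end{IEEEproof}

For example, let the first arm have mean $1/2$ throughout, and let the mean of the second alternate between $0$ and $1$. The upward change is hidden and the downward change is not. Theorems~\ref{th:main} and~\ref{th:closed} give
\[
\rho^*(\lambda)=\sqrt{\lambda\,\Xi(1/\sigma)/8}+O\big(\lambda^{2/3}\ln^2(1/\lambda)\big).
\]
This example satisfies the gap and jump conditions of \cite{GMR}. For small $\lambda$, every policy has expected regret linear in $T$ here, and the best slope is of order $\sqrt\lambda$ rather than $\lambda$. So neither the bound of \cite{GMR} nor its sublinearity conclusion extends to the unconditional expected regret. If every change moves both means, Proposition~\ref{pr:zero} gives the unconditional slope $O(\lambda\ln(1/\lambda))$.

\section{Conclusions and Future Work}
The optimal regret per round of a bandit with Poisson changes is $(\Gamma+o(1))\sqrt\lambda$. To this order, a KS test on the leading arm handles all visible changes at no cost, and the constant is determined by the hidden changes alone. We obtained it in closed form when each arm has one possible hidden improvement. In general it is the value of the inspection problem, which Lemma~\ref{lem:limit} approximates within $O(\ln s/s)$, for each regime, by a problem with $s^2$ probes. We have not given an efficient method for computing near-optimal schedules in that generality. Such a method, and finite-horizon guarantees when the kernel is unknown, remain open.

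\begin{thebibliography}{99}
\bibitem{GMR} G. Ghatak, H. Mohanty and A. U. Rahman, ``Kolmogorov--Smirnov test-based actively-adaptive Thompson sampling for non-stationary bandits,'' arXiv:2105.14586, 2021.
\bibitem{GM} A. Garivier and E. Moulines, ``On upper-confidence bound policies for non-stationary bandit problems,'' arXiv:0805.3415, 2008.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, 2002.
\bibitem{AGO} P. Auer, P. Gajane and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \emph{Proc. COLT}, 2019.
\bibitem{BKMS} L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec, ``Efficient change-point detection for tackling piecewise-stationary bandits,'' arXiv:1902.01575, 2019.
\bibitem{HGBV} Y.-H. Huang, A. Gerogiannis, S. Bose and V. V. Veeravalli, ``Detection augmented bandit procedures for piecewise stationary MABs: A modular approach,'' arXiv:2501.01291, 2025.
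\bibitem{GHBV} A. Gerogiannis, Y.-H. Huang, S. Bose and V. V. Veeravalli, ``Detection augmented learning in non-stationary bandit environments,'' arXiv:2610.25782, 2026.
\bibitem{MR} S. Min and D. Russo, ``An information-theoretic analysis of nonstationary bandit learning,'' arXiv:2302.04452, 2023.
\bibitem{MM} S. Mukherjee and O.-A. Maillard, ``Distribution-dependent and time-uniform bounds for piecewise i.i.d bandits,'' arXiv:1905.13159, 2019.
\bibitem{KFH} J. Komiyama, E. Fouch\'e and J. Honda, ``Finite-time analysis of globally nonstationary multi-armed bandits,'' arXiv:2107.11419, 2021.
\bibitem{ORAM} R. Ortner, D. Ryabko, P. Auer and R. Munos, ``Regret bounds for restless Markov bandits,'' arXiv:1209.2693, 2012.
\bibitem{ZXCG} X. Zhou, Y. Xiong, N. Chen and X. Gao, ``Regime switching bandits,'' arXiv:2001.09390, 2020.
\bibitem{KZ} R. Khasminskii and O. Zeitouni, ``Asymptotic filtering for finite state Markov chains,'' \emph{Stochastic Process. Appl.}, vol.~63, 1996.
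\bibitem{BHP} R. E. Barlow, L. C. Hunter and F. Proschan, ``Optimum checking procedures,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~11, 1963.
\bibitem{Assaf} D. Assaf, ``A dynamic sampling approach for detecting a change in distribution,'' \emph{Ann. Statist.}, vol.~16, 1988.
\bibitem{Yakir} B. Yakir, ``Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm,'' \emph{Ann. Statist.}, vol.~24, 1996.
\bibitem{BV} T. Banerjee and V. V. Veeravalli, ``Data-efficient quickest change detection with on--off observation control,'' \emph{Sequential Anal.}, vol.~31, 2012.
\bibitem{DS} R. C. Dalang and A. N. Shiryaev, ``A quickest detection problem with an observation cost,'' \emph{Ann. Appl. Probab.}, vol.~25, 2015.
\bibitem{Massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, 1990.
\bibitem{CSZ} W. C. Cheung, D. Simchi-Levi and R. Zhu, ``Learning to optimize under non-stationarity,'' in \emph{Proc. AISTATS}, 2019.
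\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem{NS} A. A. Novikov and A. N. Shiryaev, ``On an effective solution of the optimal stopping problem for random walks,'' \emph{Theory Probab. Appl.}, vol.~49, 2005.
\end{thebibliography}

\end{document}
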